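# On Regularity of Minimizers in the Generalized Bolza Problem with Autonomous Integrand

Claude

*Autonomous unpublished manuscript*

**Abstract** Minimizers of autonomous superlinear integral functionals in one independent variable are Lipschitz. We ask whether this remains true in the generalized Bolza problem, where a Lipschitz function on the space of continuous arcs is added to the integral. For autonomous Borel integrands lying between two convex superlinear functions of the speed, the upper one given up to an additive constant, we show that minimizers are locally Lipschitz off a closed null set. We then find a necessary and sufficient condition on the two functions for all minimizers to be Lipschitz. For locally bounded integrands with a prescribed lower bound $\theta$, the condition is divergence of $\int^\infty\theta(r)r^{-3}dr$. For growth between powers $1<p\le q$, it is $q(2-p)\le1$. Outside this range minimizers belong to $W^{1,s}$ for $s<(q-p)/(q(2-p)-1)$, and the exponent is sharp. Whenever the condition fails, a singularity can be produced by a summable external force acting on a smooth scalar integrand that is strictly convex in the velocity.

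**Keywords** Generalized Bolza problem · Lipschitz regularity · Du Bois-Reymond condition · Partial regularity · Nonstandard growth

**Mathematics Subject Classification** 49N60 · 49K05 · 49J52

## 1 Introduction

This paper determines which growth conditions guarantee Lipschitz continuity of the minimizers of
$$\varphi(x(\cdot))+\int_0^TL(x(t),\dot x(t))\,dt,$$
where $\varphi$ is an arbitrary Lipschitz function on $C[0,T]$. Ioffe [1] studied such functionals, with integrands that may also depend on time, and reduced optimal control problems with state constraints to them. Typical off-integral terms are a penalty for a state constraint, the uniform distance to a given curve, and the term $\int\langle f,x\rangle dt$ that represents an external force.

The necessary conditions of [1] require a summable Lipschitz bound for $L$ along the minimizer. In the classical autonomous problem with a locally Lipschitz superlinear integrand, this requirement is automatic because minimizers are Lipschitz. Whether the off-integral term preserves that property does not seem to have been asked. It turns out that it does not, even if $L$ is smooth and $\varphi$ is convex. In the class of locally bounded integrands, the role of superlinear growth passes to a condition only slightly weaker than quadratic growth.

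The mechanism is visible in the smooth case. A force $f$ changes the energy $E=\langle L_v,\dot x\rangle-L$ at the rate $\langle f,\dot x\rangle$. If the growth conditions limit the speed at energy $e$ by $V(e)$, then $\int^Ede/V(e)$ changes by at most $\|f\|_1$. This suggests an Osgood condition on $V$.

A Borel integrand, however, has no Euler equation. The usual substitute is variation of the time variable, and here it meets an obstacle: the uniform displacement caused by a change of time has no Lipschitz estimate unless the arc is already known to be Lipschitz. We overcome this by cutting the arc into pieces of equal length and allowing each division time to move only as far as its neighbors. The multipliers of the resulting finite-dimensional convex problem form a discrete energy, and all our regularity results follow from one inequality for it.

We recall what is known without the off-integral term. Lipschitz regularity in the autonomous case is due to Clarke and Vinter [2]. Using changes of time, Ambrosio, Ascenzi and Buttazzo [3] removed continuity in the state, and Dal Maso and Frankowska [4] treated nonconvex Borel integrands. Comparison of the energy at large and at moderate speeds underlies the work of Clarke [5] and Cellina [6] on slow growth. The most general results we know of are those of Bettiol and Mariconda [7] and Mariconda [8]. They admit dependence on time under a Lipschitz-type condition, which covers neither nonlocal terms nor forces that are merely summable.

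For smooth time-dependent integrands, singular minimizers were found by Ball and Mizel [9]. Davie [10] proved that every closed null set is a singular set, so that Tonelli's partial regularity theorem is optimal. Gratwick and Preiss [11] showed that this theorem fails for continuous integrands. Restrictions on the gap between growth exponents are familiar for multiple integrals, following Marcellini [12], but play no role in the classical autonomous problem in one variable.

Section 2 contains preliminary facts, and Sect. 3 states the results and two applications. The regularity assertions are proved in Sect. 4, and the singular minimizers are constructed in Sect. 5. Section 6 discusses a remaining question about singular sets.

## 2 Preliminaries

An *arc* is an element of $W^{1,1}([0,T];\mathbb R^n)$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\|\cdot\|$ for the uniform norm. The *singular set* of an arc consists of the points in no neighborhood of which it is Lipschitz. For a Borel function $L\ge0$ we set
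$$I(x)=\int_0^TL(x(t),\dot x(t))\,dt.$$

### 2.1 Growth Functions

A *growth function* is a convex nondecreasing $\theta:[0,\infty)\to[0,\infty)$ with $\theta(r)/r\to\infty$ as $r\to\infty$. Given growth functions $\theta\le\Theta$, define for $e\in\mathbb R$
$$P(e)=\min_{a\ge1}\frac{\Theta(a)+e}{a},$$
and let $a(e)$ be a point of minimum. The function $P$ is concave and strictly increasing, with supergradient $1/a(e)$ at $e$.

We say that a speed $r\ge1$ *fits* the energy $e$ if $\theta(r)+e\le rP(e)$. The speeds that fit $e$ form a compact interval containing $a(e)$. Set
$$V(e)=\max\{r\ge 1:\ \theta(r)+e\le rP(e)\},\qquad \Phi(e)=\int_0^e\frac{du}{V(u)}.$$
Thus $V(e)$ is the last point at which the line through $(0,-e)$ supporting $\Theta$ on $[1,\infty)$ meets the graph of $\theta$. Finally, let
$$D(r,e)=\begin{cases}\theta(r)+e-rP(e),&r>V(e),\\0,&0\le r\le V(e).\end{cases}$$

**Proposition 2.1**

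(a) *$V$ is nondecreasing and $V(e)\to\infty$ as $e\to\infty$.*

(b) *$D$ is nonnegative and nonincreasing in $e$, and*
$$r\,(\Phi(e')-\Phi(e))\le D(r,e)+e'-e\qquad(r\ge0,\ e\le e').\tag{1}$$

(c) *The condition $\Phi(\infty)=\infty$ is not affected by adding a positive constant to $\Theta$.*

*Proof* (a) Let $e<e'$ and $r=V(e)$. If $a(e')\ge r$, then $V(e')\ge r$. Otherwise $P(e')-P(e)\ge(e'-e)/r$, so $r$ fits $e'$. Moreover, $e/a(e)\le P(e)=o(e)$, so $a(e)\to\infty$.

(b) We have $P'=1/a\ge1/V$ almost everywhere. Hence, if $u\ge e$ and $V(u)<r$, then $D(r,u)>0$ and
$$D(r,e)-D(r,u)=\int_e^u(rP'-1)\ge\int_e^u\Big(\frac rV-1\Big)\ge0.$$
This gives monotonicity. It also gives $D(r,e)\ge\int_e^{e'}(r/V-1)^+$, which implies (1).

(c) Let $V_c$ correspond to $\Theta+c$, and put $r=V_c(e)$. Then $r\ge V(e)$ and $\theta(r)+e\le rP(e+c)$. If $r>2a(e+2c)$, then $r(P(e+2c)-P(e+c))\ge2c$, so $r$ fits $e+2c$. In either case $V(e)\le V_c(e)\le2V(e+2c)$. $\square$

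By Fubini's theorem,
$$\Phi(\infty)=\int_1^\infty|\{e\ge0:\ V(e)<r\}|\,\frac{dr}{r^2}.\tag{2}$$

### 2.2 Changes of Time

For a positive summable $w$ with $\int_0^Tw=T$, put $\tau(t)=\int_0^tw$ and $x_w=x\circ\tau^{-1}$.

**Proposition 2.2** *If $x$ is an arc, then $x_w$ is an arc with the same end points, and*
$$I(x_w)=\int_0^Tw(t)L\big(x(t),\dot x(t)/w(t)\big)\,dt.$$
*Moreover, $x_w\to x$ in $W^{1,1}$ as $\|w-1\|_1\to0$.*

*Proof* Since $w>0$, the increasing function $\tau^{-1}$ is absolutely continuous. The first assertions follow by a change of variable. The operators $h\mapsto(h\circ\tau^{-1})(\tau^{-1})'$ are isometries of $L^1$, and $\|(\tau^{-1})'-1\|_1=\|w-1\|_1$. As this number tends to zero, the operators converge to the identity on continuous functions, hence on all of $L^1$. $\square$

## 3 Statement of the Problem and Main Results

We consider the problem
$$\text{minimize }\ J(x)=\varphi(x)+I(x).\tag{P}$$
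Our hypotheses on the integrand and on an arc $\bar x$ are as follows.

**(H₁)** $L$ is Borel, and $\theta(|v|)\le L(x,v)\le\Theta(|v|)$ for $x\in\bar x([0,T])$ and all $v$, where $\theta,\Theta$ are growth functions.

**(H₂)** $I(\bar x)<\infty$, and there is a $K\ge0$ such that
$$I(x)\ge I(\bar x)-K\|x-\bar x\|$$
for all arcs $x$ in a $W^{1,1}$-neighborhood of $\bar x$ that have the same end points as $\bar x$.

Every $W^{1,1}$-local minimizer in (P) with finite cost satisfies (H₂) if $\varphi$ is $K$-Lipschitz near it in $C[0,T]$. This remains so under arbitrary end point constraints.

**Theorem 3.1** *Assume* (H₁) *and* (H₂). *Then there is an upper semicontinuous $E:[0,T]\to(-\infty,\infty]$ such that $\Phi\circ E$ is real-valued and*
$$\operatorname{Var}_{[0,T]}(\Phi\circ E)\le4K.\tag{3}$$
*For almost every $t$, the value $E(t)$ is finite and*
$$wL\big(\bar x(t),\dot{\bar x}(t)/w\big)-L(\bar x(t),\dot{\bar x}(t))\ge E(t)(1-w)\quad\text{for all }w>0,\tag{4}$$
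$$|\dot{\bar x}(t)|\le V(E(t)),\qquad E(t)\le\Theta(2|\dot{\bar x}(t)|).\tag{5}$$
*The singular set of $\bar x$ is the closed null set $\{E=\infty\}$.*

For smooth $L$, (4) identifies $E$ with the energy. For $K=0$ the energy is constant, and (4) is the Du Bois-Reymond condition in a form close to those of [4,7].

The next theorem gives the exact condition for the singular set to be always empty.

**Theorem 3.2** *Let $\theta\le\Theta$ be growth functions.*

(a) *Suppose that*
$$\int_0^\infty\frac{de}{V(e)}=\infty.\tag{6}$$
*Then every arc satisfying* (H₁) *and* (H₂) *is Lipschitz. If $\bar r=T^{-1}\|\dot{\bar x}\|_1$, then*
$$\|\dot{\bar x}\|_\infty\le V\big(\Phi^{-1}(\Phi(\Theta(2\bar r))+4K)\big).$$
*Lipschitz continuity persists if the upper bound in* (H₁) *is relaxed to $\Theta+\mathrm{const}$.*

(b) *Suppose that* (6) *fails, and let $n=1$ and $\eta>0$. Then there are*

- *a $C^\infty$ integrand $L$ with $L_{vv}>0$ and $\theta(|v|)\le L(x,v)\le\Theta(|v|)+4$ everywhere,*
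- *a function $f$ of class $C^\infty$ off $T/2$, with $\|f\|_1<\eta$,*
- *a convex Lipschitz function $\ell$ on $\mathbb R^2$,*

*such that*
$$\ell(x(0),x(T))+\int_0^Tf(t)x(t)\,dt+I(x)$$
*has a unique minimizer $\bar x$ on $W^{1,1}$, and $\dot{\bar x}(t)\to\infty$ as $t\to T/2$.*

When only a lower bound is prescribed, the criterion takes a simple form.

**Theorem 3.3** *Let $\theta$ be a growth function. Consider Borel integrands that are bounded on bounded sets and satisfy $L(x,v)\ge\theta(|v|)$.*

(a) *If*
$$\int_1^\infty\frac{\theta(r)}{r^3}\,dr=\infty,\tag{7}$$
*then, for each such integrand, every arc satisfying* (H₂) *is Lipschitz.*

(b) *If* (7) *fails, then Theorem 3.2*(b) *applies with some $\Theta\ge\theta$. Moreover, for every compact null set $Z\subset(0,T)$ there are such an integrand with $n=1$, an arc $\bar x$ with singular set $Z$, and a $K>0$ for which $\bar x$ is the unique minimizer of*
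$$K\|x-\bar x\|+I(x).\tag{8}$$

Thus growth like $r^2/\log r$ suffices for Lipschitz regularity, while growth like $r^2/\log^2r$ does not. For power growth we can also say exactly how much regularity survives.

**Theorem 3.4** *Let $1<p\le q<\infty$ and $c\ge1$. Let $L$ be Borel with*
$$c^{-1}|v|^p\le L(x,v)\le c(1+|v|^q),\tag{9}$$
*and let $\bar x$ satisfy* (H₂).

(a) *If $q(2-p)\le1$, then $\bar x$ is Lipschitz.*

(b) *If $q(2-p)>1$, then $\bar x\in W^{1,s}$ whenever*
$$1\le s<s^*=\frac{q-p}{q(2-p)-1}.$$
*For all such $p,q$ there are a scalar Borel integrand satisfying* (9) *with some $c$ and an arc $\bar x\notin W^{1,s^*}$ that is the unique minimizer of* (8) *for some $K$.*

(c) *If $p<2$ and the upper bound in* (9) *is replaced by boundedness on bounded sets, then $\bar x\in W^{1,s}$ for $1\le s<1/(2-p)$. The number $1/(2-p)$ cannot be increased.*

The integrands we construct for (8) are discontinuous, unlike the one in Theorem 3.2(b). We make no assertion about $s=1/(2-p)$ in (c).

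The first application concerns necessary conditions. As in [1], $\partial$ denotes the limiting subdifferential and $\partial_G$ the $G$-subdifferential.

**Corollary 3.1** *Let $\bar x$ be a local minimizer in* (P) *with finite cost, and let $\varphi$ be Lipschitz near $\bar x$ in $C[0,T]$. Let $L$ be locally Lipschitz and satisfy the growth assumptions of Theorem 3.2*(a) *or 3.3*(a). *Then there are a measure $\nu\in\partial_G\varphi(\bar x)$ and a summable $\zeta$ such that $\xi(t)=-\int_t^T\zeta-\nu([t,T])$ vanishes at $0$ and, almost everywhere,*
$$\zeta(t)\in\operatorname{conv}\{z:(z,\xi(t))\in\partial L(\bar x(t),\dot{\bar x}(t))\},$$
$$L(\bar x(t),v)-L(\bar x(t),\dot{\bar x}(t))\ge\langle\xi(t),v-\dot{\bar x}(t)\rangle\quad\text{for all }v.\tag{10}$$

*Proof* Theorem 3.1 of [1] gives these conclusions for continuous $L$, provided that $|L|$ and its Lipschitz constant in $x$ have summable majorants on a tube of constant radius about $(\bar x(t),\dot{\bar x}(t))$. Since $\bar x$ is Lipschitz, constant majorants exist. $\square$

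The growth assumptions cannot be weakened here. Taking $v=0$ in (10) shows that a bounded $\xi$ forces $\dot{\bar x}$ to be bounded, so the conclusion fails in the example of Theorem 3.2(b).

The second application allows state constraints with arbitrary dependence on time.

**Corollary 3.2** *Let $L$ be as in Theorem 3.3*(a) *or 3.4*(a). *Let $S\subset\mathbb R^n\times\mathbb R^n$, and let $g(t,x)$ be Lipschitz in $x$ uniformly in $t$. For almost every $b\in\mathbb R$, every global solution with finite cost of the problem*
$$\text{minimize }I(x)\quad\text{s.t.}\quad(x(0),x(T))\in S,\quad g(t,x(t))\le b\ \ \text{for all }t$$
*is Lipschitz.*

*Proof* The optimal value $\operatorname{val}(b)$ is nonnegative and nonincreasing, so it is differentiable at almost every $b$ where it is finite. Let $\bar x$ be a solution for such a $b$, and let $k$ be a Lipschitz constant of $g$. Every arc $x$ with the same end points satisfies $I(x)\ge\operatorname{val}(b+k\|x-\bar x\|)$. This gives (H₂). $\square$

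## 4 Regularity: Proof of Theorem 3.1 and Its Consequences

Assume (H₁) and (H₂). Fix a Borel representative of $\dot{\bar x}$, and put $\sigma=|\dot{\bar x}|$ and
$$F(t,w)=wL(\bar x(t),\dot{\bar x}(t)/w)-L(\bar x(t),\dot{\bar x}(t)).$$
If $\bar x$ is constant, we can take $E\equiv-L(\bar x(0),0)$. So assume $\bar r>0$. By Proposition 2.2, there is a $\delta>0$ such that the inequality in (H₂) applies to $\bar x_w$ whenever $\int w=T$ and $\|w-1\|_1\le\delta$.

For an integer $N\ge2$, put $\varepsilon=\bar rT/N$. Choose $0=t_0<\dots<t_N=T$ so that
$$\int_{\Delta_i}\sigma\,dt=\varepsilon,\qquad\Delta_i=[t_{i-1},t_i).$$
We include $T$ in $\Delta_N$.

**Proposition 4.1** *There are a number $\mu\in[0,2K\varepsilon/\delta]$ and a step function $E^N$, with value $E_i$ on $\Delta_i$, such that the nonnegative function*
$$d(t)=\sup_{w>0}\big\{E^N(t)(1-w)-F(t,w)-2\mu(1-w)^+\big\}$$
*satisfies*
$$\int_0^Td(t)\,dt+\sum_{i=1}^{N-1}|E_{i+1}-E_i|\,|\Delta_{i^*}|\le2K\varepsilon.\tag{11}$$
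*Here $i^*\in\{i,i+1\}$ is the index of the smaller of $E_i,E_{i+1}$.*

*Proof* Let $\mathcal W$ be the set of positive summable $w$ for which $F(t,w(t))$ is summable, and put $h_i=\int_0^{t_i}(w-1)$. Minimize $\int F(t,w(t))dt$ over $\mathcal W$ subject to
$$\|w-1\|_1\le\delta,\qquad-|\Delta_i|\le h_i\le|\Delta_{i+1}|\quad(1\le i<N),\qquad h_N=0.$$
For a feasible $w$ we have $t_{i-1}\le\tau(t_i)\le t_{i+1}$. Since $\tau$ is increasing, the length of $\bar x$ between $t$ and $\tau(t)$ is at most $2\varepsilon$ for every $t$. Hence $\|\bar x_w-\bar x\|\le2\varepsilon$, and the value of the problem is at least $-2K\varepsilon$.

Any two elements of $\mathcal W$ can be pasted along a measurable set. By Lyapunov's convexity theorem (see [13]), the vectors
$$\Big(\int F(t,w(t))dt,\ \|w-1\|_1,\ h_1,\dots,h_N\Big),\qquad w\in\mathcal W,$$
therefore form a convex set. The function $w\equiv1$ is feasible and satisfies the inequality constraints strictly. Also, $h_N$ takes both signs on $\mathcal W$: change $w$ to $2$ or to $1/2$ on a set of positive measure where $\sigma$ is bounded. Thus the value is a convex function of perturbations of the constraints, finite at zero and bounded above near zero.

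A subgradient at zero gives multipliers $\mu,\alpha_i,\beta_i\ge0$ and $\nu\in\mathbb R$ such that, for all $w\in\mathcal W$,
$$\int F\,dt+\mu(\|w-1\|_1-\delta)+\sum_{i<N}\big[\alpha_i(h_i-|\Delta_{i+1}|)-\beta_i(h_i+|\Delta_i|)\big]+\nu h_N\ge-2K\varepsilon.$$
Put $E_i=\mu+\nu+\sum_{j=i}^{N-1}(\alpha_j-\beta_j)$. As $|w-1|=w-1+2(1-w)^+$, the inequality becomes
$$\int\big[E^N(1-w)-F-2\mu(1-w)^+\big]dt+\mu\delta+\sum_{i<N}\big(\alpha_i|\Delta_{i+1}|+\beta_i|\Delta_i|\big)\le2K\varepsilon.$$

By the measurable projection and selection theorems [14], $d$ is Lebesgue measurable. For each $M>0$ there is also a measurable $w$ at which the last integrand is at least $\min\{d,M\}-1/M$. Reset $w$ to $1$ where $w+|F(t,w)|>k$, and let first $k$ and then $M$ tend to infinity. This shows that the integral can be replaced by $\int d$. The bound for $\mu$ follows, and so does (11), because $E_{i+1}-E_i=\beta_i-\alpha_i$. $\square$

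**1.** *Proof of Theorem 3.1.* If $\sigma(t)>V(e)$, where $e=E^N(t)$, take $w=\sigma(t)/a(e)>1$ in the definition of $d$. This gives the first of the inequalities
$$d\ge D(\sigma,E^N),\qquad-2\Theta(\sigma)-d\le E^N\le\Theta(2\sigma)+2d+2\mu.\tag{12}$$
The other two come from $w=2$ and $w=1/2$.

Apply (1) with $r=\sigma(t)$ and $\{e,e'\}=\{E_i,E_{i+1}\}$, and integrate over $\Delta_{i^*}$:
$$\varepsilon\,|\Phi(E_{i+1})-\Phi(E_i)|\le\int_{\Delta_{i^*}}d\,dt+|E_{i+1}-E_i|\,|\Delta_{i^*}|.$$
Each interval occurs as $\Delta_{i^*}$ at most twice. Hence (11) yields $\operatorname{Var}(\Phi\circ E^N)\le4K$.

Let $N\to\infty$. Then $\mu\to0$, and $d\to0$ almost everywhere along a subsequence. By (12), $E^N(t)$ is bounded along this subsequence for almost every $t$. So the functions $\Phi\circ E^N$ are uniformly bounded. By Helly's theorem we may assume that they converge everywhere to a function $\chi$ of variation at most $4K$.

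Since $V\le V(0)$ on the negative half-line, $\Phi$ is a homeomorphism of $(-\infty,\infty]$ onto $(-\infty,\Phi(\infty)]$. Thus $E^N\to E=\Phi^{-1}\circ\chi$, and $E$ is finite almost everywhere. Passing to the limit in the definition of $d$ gives (4). The choices of $w$ that led to (12), applied to (4), give (5).

Finally, replace $\chi(t)$ by the larger of its one-sided limits. This changes countably many values, does not increase the variation, and makes $E$ upper semicontinuous. Now $E(t)<\infty$ exactly when $E$ is essentially bounded above near $t$. By (5), this happens exactly when $\sigma$ is essentially bounded near $t$. $\square$

**2.** *Proof of Theorem 3.2(a).* The set $\{\sigma\le\bar r\}$ has positive measure, so $E\le\Theta(2\bar r)$ at some point. By (3), $\Phi\circ E\le\Phi(\Theta(2\bar r))+4K$ everywhere. The estimate follows from (5) and (6). The last assertion follows from Proposition 2.1(c). $\square$

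**3.** *Proof of Theorem 3.3(a).* The function
$$r\mapsto\sup\{L(x,v):x\in\bar x([0,T]),\ |v|\le r\}$$
is finite and nondecreasing. It is therefore majorized by a growth function $\Theta$, and (H₁) holds. If $e\ge0$ and $V(e)\ge r\ge1$, convexity gives
$$\frac{\theta(r)-\theta(0)}r\le\frac{\theta(V(e))}{V(e)}\le P(e)\le\Theta(1)+e.$$
So the measure appearing in (2) is at least $\theta(r)/r-\theta(0)-\Theta(1)$, and (7) implies (6). $\square$

**4.** *Proof of the regularity assertions of Theorem 3.4.* Take $\theta(r)=r^p/c$. Under (9), take
$$\Theta(r)=c(1+r^q),\qquad\gamma=\frac{q-1}{q(p-1)}.$$
In case (c), take $\Theta$ as in Step 3 and $\gamma=1/(p-1)$. Testing the minimum that defines $P$ with $a=e^{1/q}$ or $a=1$, respectively, we get
$$P(e)\le Ce^{\gamma(p-1)},\qquad V(e)\le Ce^\gamma\qquad(e\ge1).\tag{13}$$
The condition $q(2-p)\le1$ means $\gamma\le1$. It implies (6), which proves (a).

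Now let $\gamma>1$. We may assume that $K\ge1$ and that $\bar x$ is not Lipschitz. Then
$$\Lambda(r)=\int_{\{\sigma>r\}}\theta(\sigma)\,dt$$
is positive and tends to zero as $r\to\infty$.

Let $e$ be large and put $R=C_1e^\gamma$. By (13), $C_1$ can be chosen independently of $e$ so that $r>V(2e)$ and $rP(2e)\le\theta(r)/2$ for all $r>R$. Thus $D(r,2e)\ge\theta(r)/2$ for these $r$. Apply Proposition 4.1 with an $N$ such that
$$\frac{\Lambda(R)}{16K}\le\varepsilon\le\frac{\Lambda(R)}{8K}.$$

If all $E_i$ were at most $2e$, then (12) and the monotonicity of $D$ would give $\int d\ge\Lambda(R)/2\ge4K\varepsilon$, contrary to (11). So $\max E_i>2e$. On the other hand, averaging the last inequality in (12) over $\{\sigma\le\bar r\}$ shows that $\min E_i\le\Theta(2\bar r)+1\le e$ for large $e$.

Hence $\sum|E_{i+1}-E_i|\ge e$. By (11), some interval $\Delta$ of the partition satisfies $|\Delta|\le2K\varepsilon/e$. With $r=e/(4K)$ we obtain
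$$\int_{\Delta\cap\{\sigma>r\}}\sigma\,dt\ge\varepsilon-r|\Delta|\ge\frac\varepsilon2,$$
so that $\Lambda(r)\ge r^{p-1}\varepsilon/(2c)$. We have proved that
$$\Lambda(C_2r^\gamma)\le C_3\,r^{1-p}\Lambda(r)\quad\text{for all large }r.$$

Fix $0<\alpha<(p-1)/(\gamma-1)$ and put $B(r)=r^\alpha\Lambda(r)$. There is an $r_0$ such that $B(C_2r^\gamma)\le B(r)$ and $C_2r^\gamma\ge2r$ for $r\ge r_0$. The iterates of $[r_0,C_2r_0^\gamma]$ under $r\mapsto C_2r^\gamma$ cover $[r_0,\infty)$, so $B$ is bounded there. It follows that $\sigma\in L^s$ for
$$s<p+\frac{p-1}{\gamma-1}.\tag{14}$$
The right-hand side equals $s^*$ in case (b) and $1/(2-p)$ in case (c). $\square$

## 5 Singular Minimizers: Proofs of Sharpness

In all the examples, minimality is established by the classical method of verification functions.

### 5.1 Proof of Theorem 3.2(b)

We work on $[-T/2,T/2]$. Put $r_k=V(k)$. Since (6) fails, $\sum1/r_k<\infty$. We shall prescribe the momentum as a function $\Pi(z,e)$ of position and energy. It will be arranged so that, at a suitable position, an impulse of size at most $1/r_k$ raises the energy from $k$ to $k+1$.

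**1.** *A smooth upper bound.* There is an even $C^\infty$ function $\hat\Theta$ with
$$\hat\Theta''>0,\qquad\Theta(|v|)+3\le\hat\Theta(v)\le\Theta(|v|)+4.$$
Indeed, piecewise linear interpolation approximates $\Theta(|v|)$ from above, within $1/2$, by a function
$$\Theta(0)+\sum_jc_j\big[(v-v_j)^++(-v-v_j)^+\big],\qquad c_j\ge0,\quad 0\le v_j\to\infty.$$
Replace $s^+$ in the $j$th term by $\delta_j\log(1+\exp(s/\delta_j))$, with $\delta_j>0$ sufficiently small, and add $3$.

Let $e_*=-\hat\Theta(0)$ and set
$$\hat P(e)=\min_{r>0}\frac{\hat\Theta(r)+e}r\quad(e>e_*),\qquad\check P(e)=\inf_{r>0}\frac{\theta(r)+e}r\quad(e\ge-\theta(0)).$$
The minimum is attained where $r\hat\Theta'(r)-\hat\Theta(r)=e$, and $\hat P'(e)=1/r$. Thus $\hat P$ is positive and smooth, $\hat P''<0$, and $\hat P'$ decreases from $\infty$ to $0$. Also, $\hat P(e)\ge P(e+3)$ for large $e$. The function $\check P$ is upper semicontinuous and strictly smaller than $\hat P$. Supporting lines show that, for $r>0$,
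$$\hat\Theta(r)=\sup_e\,(r\hat P(e)-e),\qquad\theta(r)=\sup_e\,(r\check P(e)-e).\tag{15}$$

**2.** *Momentum profiles.* For $e\in\mathbb R$ let
$$R_k^0(e)=\min_{r\ge r_k}\frac{\theta(r)+e}r.$$
Taking $r=V(e)$ shows that $R_k^0(e)\le P(e)$ for $e\ge k$. The expression being minimized is convex in $1/r$. Therefore $(R_k^0)'=\min\{1/r_k,\omega\}$ almost everywhere, where $\omega$ is the derivative of the corresponding minimum over $r\ge1$. The function $\omega$ is positive and nonincreasing, and tends to zero at infinity.

Let $\rho$ be a probability density of Schwartz class with mean $1$, positive on $(0,\infty)$ and zero elsewhere. Put
$$R_k(e)=\int R_k^0(e+1-1/k+s)\,\rho(s)\,ds.$$
Then $R_k$ is smooth and $R_k'(e)\to0$ as $e\to\infty$. Since $(R_k^0)'$ is not constant on any right half-line, $R_k''<0$. Since the shifts $1-1/k$ increase strictly, we obtain
$$0<R_{k+1}'<R_k'\le1/r_k.\tag{16}$$
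By Jensen's inequality, $R_k^0(e)<R_k(e)\le R_k^0(e+2)$. Hence $R_k>\check P$, and for large $k$ we have $R_k<\hat P$ on $[k-1,\infty)$. In addition, $R_k(e_*)\to\infty$ as $k\to\infty$.

Let $\kappa$ be a smooth convex function with $\kappa(s)=|s|$ for $|s|\ge\delta$. For large $k$ define
$$Q_k=\tfrac12\big(\hat P+R_k-\kappa(\hat P-R_k)\big)\ \text{ on }(e_*,k],\qquad Q_k=R_k\ \text{ on }[k-1,\infty).$$
The first expression lies between $\min\{\hat P,R_k\}-\delta$ and $\min\{\hat P,R_k\}$. Choose $\delta\le1$, depending on $k$, so small that the two definitions agree on $[k-1,k]$ and $Q_k\ge\check P$ on $[-\theta(0),k]$. Since $|\kappa'|\le1$ and $\kappa''\ge0$, we have $Q_k'>0$ and $Q_k''<0$. On each bounded interval, $Q_k=\hat P$ for all large $k$.

Fix $k_0$ so large that $2\sum_{k\ge k_0}1/r_k<\eta$ and that, for $k\ge k_0$, the function $Q_k$ is defined and equals $\hat P$ on $(e_*,0]$. With $M=\hat P'(0)$, we then have $Q_k'\le M$ on $[0,\infty)$.

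**3.** *The integrand.* Let $m_k=\min_{[k,k+1]}(R_k'-R_{k+1}')>0$. Choose $0<\alpha_k<\beta_k$, $k\ge k_0$, successively so that
$$\beta_{k_0}<\frac T{2M},\qquad\beta_{k+1}=\frac{\alpha_k}2,\qquad2M\alpha_{k+1}\le m_k(\beta_{k+1}-\alpha_{k+1}).\tag{17}$$
Define $\Pi(z,\cdot)$, even in $z$, as follows:

- $\Pi(z,\cdot)=Q_k$ for $\alpha_k\le|z|\le\beta_k$;
- $\Pi(z,\cdot)=Q_{k_0}$ for $|z|\ge\beta_{k_0}$, and $\Pi(0,\cdot)=\hat P$;
- for $\beta_{k+1}\le|z|\le\alpha_k$, it passes from $Q_{k+1}$ to $Q_k$ by convex combinations, with coefficients smooth in $z$ and constant near the ends.

On any bounded range of energies, $\Pi(z,e)=\hat P(e)$ for $z$ near zero. So $\Pi$ is smooth on $\mathbb R\times(e_*,\infty)$. Set
$$L(z,v)=\sup_{e>e_*}\big(|v|\,\Pi(z,e)-e\big).$$
For $v\ne0$ the supremum is attained at the unique $e$ with $\Pi_e(z,e)=1/|v|$. By the implicit function theorem, $L$ is smooth there and $L_{vv}=-\Pi_e^3/\Pi_{ee}>0$. For $|v|<1/M$ we have $L(z,v)=\hat\Theta(v)$. The required bounds for $L$ follow from (15).

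**4.** *The arc and the force.* Choose a smooth even function $\mathcal E$ on $\mathbb R\setminus\{0\}$ that is nonincreasing in $|z|$, equals $k_0$ near $\{|z|\ge\beta_{k_0}\}$, and equals $k+1$ near $\{\beta_{k+1}\le|z|\le\alpha_k\}$. Put $\mathcal E(0)=\infty$.

Let $\Psi$ be the continuous function on $[k_0,\infty)$ with $\Psi(k_0)=0$ and $\Psi'=R_k'$ on $(k,k+1)$. By (16), $2\Psi(\infty)<\eta$. The function $A(z,e)=\Pi(z,e)-\Psi(e)$ has two properties:

(i) for $z\ne0$, the function $A(z,\cdot)$ is nondecreasing on $[\mathcal E(z),\infty)$;

(ii) if $b>0$, $\mathcal E'(b)\ne0$ and $e=\mathcal E(b)$, then $\int_y^bA_e(z,e)\,dz\le0$ for all $y\in[-b,b]$.

To see (i), let $e>\mathcal E(z)$ and $e\in(j,j+1)$. Then $\Pi_e(z,e)$ is a convex combination of numbers $R_k'(e)$ with $k\le j$, so (16) applies.

In (ii) we have $b\in(\alpha_k,\beta_k)$ and $e\in(k,k+1)$ for some $k$. The integrand is nonpositive for $\beta_{k+1}\le|z|\le b$. It is at most $-m_k$ for $\alpha_{k+1}\le|z|\le\beta_{k+1}$, and at most $M$ for $|z|<\alpha_{k+1}$. So (ii) follows from (17).

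Let $\bar x$ be the inverse of the function
$$z\mapsto\int_0^z\Pi_e(u,\mathcal E(u))\,du,$$
restricted to $[-T/2,T/2]$. It is odd, increasing, continuous, and smooth off zero, hence absolutely continuous. We have $\dot{\bar x}\ge1/M$, so $\bar x(T/2)>\beta_{k_0}$. We also have $\dot{\bar x}\ge r_k$ when $0<|\bar x|\le\beta_k$, so $\dot{\bar x}(t)\to\infty$ as $t\to0$.

With $E(t)=\mathcal E(\bar x(t))$,
$$L(\bar x,\dot{\bar x})=\dot{\bar x}\,\Pi(\bar x,E)-E.\tag{18}$$
The function $\hat P\circ\mathcal E$ is locally summable, because $\hat P$ is concave and $\beta_{k+1}\le\beta_k/2$. Hence $I(\bar x)<\infty$.

Finally, put $G=\Psi\circ E$ and $f=\dot G$. The function $G$ is continuous, smooth off zero, monotone on each half of the interval, and zero at both ends. Thus $\|f\|_1=2\Psi(\infty)<\eta$, and $\int fx=-\int G\dot x$ for every arc $x$.

**5.** *Minimality.* Set $\tilde E(t,z)=\min\{E(t),\mathcal E(z)\}$ and
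$$U(t,y)=\int_{\bar x(t)}^yA(z,\tilde E(t,z))\,dz.$$
The integrand is dominated by $\hat P(\mathcal E(z))+\Psi(\infty)$, so $U$ is continuous. For $t\ne0$ we have $U_y=A(y,\tilde E(t,y))$ and
$$U_t=-A(\bar x,E)\dot{\bar x}+\dot E\int_{\bar x}^yA_e(z,E)\,\mathbf 1_{\{|z|<|\bar x|\}}\,dz,$$
where the last term is read as zero if $\dot E(t)=0$. Indeed, $A$ is Lipschitz in $e$ uniformly in $z$, and if $\dot E(t)\ne0$, then $\mathcal E(z)=E(t)$ only for $z=\pm\bar x(t)$. Both partial derivatives are continuous for $t\neq0$.

Since $t\dot E(t)\le0$, property (ii) and evenness in $z$ show that the last term is nonpositive. Hence
$$U_t\le-A(\bar x,E)\dot{\bar x}.\tag{19}$$

Let $x$ be an arc with $I(x)<\infty$, and write $\tilde E=\tilde E(t,x(t))$. By (i),
$$0<U_y(t,x)+G=\Pi(x,\tilde E)+\Psi(E)-\Psi(\tilde E)\le\Pi(x,E).$$
Consequently,
$$L(x,\dot x)\ge|\dot x|\,\Pi(x,E)-E\ge(U_y(t,x)+G)\dot x-E.\tag{20}$$
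Combining (18)–(20), we get almost everywhere
$$[L(x,\dot x)-G\dot x]-[L(\bar x,\dot{\bar x})-G\dot{\bar x}]\ge\frac d{dt}U(t,x(t)).$$
Integrate over $\{|t|\ge h\}$ and let $h\to0$. By continuity of $U$,
$$I(x)+\int fx-I(\bar x)-\int f\bar x\ge U(T/2,x(T/2))-U(-T/2,x(-T/2)).$$
At $t=\pm T/2$ we have $\tilde E=k_0$, so $|U(t,y)|\le\hat P(k_0)|y-\bar x(t)|$. Thus $\bar x$ is a minimizer if we take
$$\ell(y_0,y_1)=(\hat P(k_0)+1)\big(|y_0-\bar x(-T/2)|+|y_1-\bar x(T/2)|\big).$$

Any minimizer $x$ must have the same end points as $\bar x$ and give equality in (20) almost everywhere. It then solves $\dot x=1/\Pi_e(x,E(t))$. This equation is smooth for $t\ne0$, so $x=\bar x$ on both halves of the interval. $\square$

### 5.2 A Test for Minimality in (8)

Let $\theta\le\Theta$ be growth functions, with $\Theta$ constant on $[0,1]$. Let $\sigma\ge1$ be a finite Borel function with $\int\theta(\sigma)<\infty$, and let $\bar x$ be a primitive of $\sigma$. Define the Borel integrand
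$$L(z,v)=\begin{cases}\theta(v),&\text{if }(z,v)=(\bar x(t),\sigma(t))\text{ for some }t,\\\Theta(|v|),&\text{otherwise.}\end{cases}$$

**Proposition 5.1** *Suppose there is a constant $C$ such that, for every small $\varepsilon>0$, some step function $E\ge0$ with jumps at finitely many points $s_j\in(0,T)$ has the following properties.*

(a) *$E\le C$ near $0$ and near $T$.*

(b) *The set $X$ where $\sigma(t)$ does not fit $E(t)$ satisfies $\int_X\theta(\sigma)\le C\varepsilon$, and $\sigma>V(E)$ almost everywhere on $X$.*

(c) *The arc $\bar x$ traverses the $\varepsilon$-neighborhood of $\bar x(s_j)$ at speeds that fit both $E(s_j-)$ and $E(s_j+)$. These speeds are bounded below by numbers $v_j>0$ with*
$$\sum_j|E(s_j+)-E(s_j-)|/v_j\le C.$$

*Then $\bar x$ is the unique minimizer of* (8) *for all large $K$.*

*Proof* For $e\ge0$, let $\Pi(z,e)=(\theta(\sigma(t))+e)/\sigma(t)$ if $z=\bar x(t)$ and $\sigma(t)$ fits $e$, and let $\Pi(z,e)=P(e)$ otherwise. Then $0\le\Pi(z,e)\le P(e)$ and
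$$L(z,v)\ge v\,\Pi(z,e)-e\quad\text{for all }z,v.$$
Along $\bar x$, with $e=E(t)$, equality holds off $X$. On $X$ the right-hand side is nonnegative almost everywhere, by (b). Hence, if $\varepsilon=\|x-\bar x\|$ is small and positive,
$$I(x)-I(\bar x)\ge\int_0^T\big[\Pi(x,E)\dot x-\Pi(\bar x,E)\dot{\bar x}\big]dt-C\varepsilon.$$

Put $S(t,e)=\int_{\bar x(t)}^{x(t)}\Pi(z,e)\,dz$. By the change of variable formula, the last integral equals
$$S(T,E(T-))-S(0,E(0+))+\sum_j\big[S(s_j,E(s_j-))-S(s_j,E(s_j+))\big].$$
By (a) and (c), this is at least $-(2P(C)+C)\varepsilon$. Thus $I(x)\ge I(\bar x)-2(P(C)+C)\|x-\bar x\|$ when $\|x-\bar x\|$ is small. For the remaining arcs it suffices to use $I(x)\ge0$ and take $K$ large. $\square$

### 5.3 Proof of Theorem 3.3(b)

**1.** Since (7) fails, $h(r)=2\theta(r)/r$ is summable with respect to $r^{-2}dr$ on $[1,\infty)$. By the de la Vallée Poussin theorem, there is a growth function $H$ with $\int_1^\infty H(h(r))r^{-2}dr<\infty$. As $h$ is eventually nondecreasing, $H(h(r))=o(r)$.

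Let
$$\Theta_0(a)=\max\Big\{\theta(a),\ \sup_{s\ge0}\,(as-H(s))\Big\},$$
and let $P_0,V_0$ correspond to $(\theta,\Theta_0)$. For large $r$ and $e=H(h(r))$, we have $P_0(e)\ge h(r)$. Hence $rP_0(e)\ge2\theta(r)\ge\theta(r)+e$, that is, $V_0(e)\ge r$. By (2), condition (6) fails for $(\theta,\Theta_0)$. This proves the first assertion.

**2.** If $Z$ is empty, take $L=\theta(|v|)$ and a constant arc. Otherwise put $r_k=V_0(k)$, so that $\sum1/r_k<\infty$. Choose $\delta_k$ strictly decreasing to zero with
$$\delta_1>T,\qquad\delta_2<\operatorname{dist}(Z,\{0,T\}),\qquad\sum_k\frac1{\delta_{k+1}r_k}<\infty.$$
Let $U_k=\{t\in[0,T]:\operatorname{dist}(t,Z)<\delta_k\}$. Then $|U_k|\to0$. The boundary $B_k$ of $U_{k+1}$ has at most $T/\delta_{k+1}$ points, all at distance $\delta_{k+1}$ from $Z$.

Choose $\lambda_k$ strictly decreasing to zero so fast that the closed $(\lambda_k/r_k)$-neighborhoods $G_k$ of $B_k$ are pairwise disjoint, $G_k\subset U_k\setminus U_{k+2}$, and
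$$|G_k|\,\theta(r_k)\le2^{-k}\lambda_{k-1}\qquad(k\ge2).$$
Next choose integers $j_2<j_3<\cdots$ such that
$$j_i>\max\{i,\theta(r_i)\},\qquad|U_{j_i}|\,\theta(r_i)\le2^{-i}\lambda_{i-1}.$$

Put $w_j=1$ for $j<j_2$ and $w_j=r_i$ for $j_i\le j<j_{i+1}$. The sequence $w_j$ is nondecreasing and unbounded, $w_{j+1}\le r_j$, and $(\theta(w_j)+j)/w_j=o(j)$. Hence the formula
$$\Theta(a)=\max\Big\{\Theta_0(a),\ \sup_{j\ge1}\Big(a\,\frac{\theta(w_j)+j}{w_j}-j\Big)\Big\}\qquad(a\ge1),$$
with $\Theta=\Theta(1)$ on $[0,1]$, defines a growth function. For the pair $(\theta,\Theta)$, both $w_j$ and $r_j$ fit $j$, and so does every speed between them.

**3.** Set $\sigma=r_k$ on $G_k$, $\sigma=w_j$ at the remaining points of $U_j\setminus U_{j+1}$, and $\sigma=1$ on $Z$. Then
$$w_j\le\sigma\le r_j\quad\text{on }U_j\setminus U_{j+1},\tag{21}$$
and for $k\ge1$,
$$\int_{\{\sigma>r_{k+1}\}}\theta(\sigma)\,dt\le\sum_{i\ge k+2}\big(|G_i|+|U_{j_i}|\big)\theta(r_i)\le\lambda_{k+1}.\tag{22}$$
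In particular, $\theta(\sigma)$ is summable. By (21), a primitive $\bar x$ of $\sigma$ has singular set $Z$.

For $\lambda_{k+1}<\varepsilon\le\lambda_k$, let $E=j$ on $U_j\setminus U_{j+1}$ for $j\le k$, and let $E=k+1$ on $U_{k+1}$. Condition (a) of Proposition 5.1 is clear, and (b) follows from (21) and (22).

Each jump occurs at a point $s\in B_i$ with $i\le k$, between the values $i$ and $i+1$. Since $\varepsilon\le\lambda_i$, the arc traverses the $\varepsilon$-neighborhood of $\bar x(s)$ at speed $r_i$, which fits both values. The sum in (c) is therefore at most $\sum_iT/(\delta_{i+1}r_i)$. Proposition 5.1 completes the proof. $\square$

### 5.4 Sharpness in Theorem 3.4

Let $q(2-p)>1$, so that $\gamma=(q-1)/(q(p-1))>1$, and put $m=1/(s^*-1)$. Since $s^*$ is the right-hand side of (14),
$$\gamma\,(1-m(p-1))=1.\tag{23}$$

Take $\theta(r)=r^p$ and $\Theta(r)=c\max\{1,r^q\}$ with $c=(1+8^m)^q$. For $e\ge1$, the weighted arithmetic–geometric mean inequality gives $P(e)\ge c^{1/q}e^{1-1/q}$. If $r\ge1$ and $8^{-m}e\le r\le e^\gamma$, then
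$$r^{p-1}+e/r\le e^{1-1/q}+8^m\le P(e),$$
so $r$ fits $e$.

Let $\bar x$ move from $-1$ to $1$ with speed $\sigma=|\bar x|^{-m}$, and set $\sigma=1$ at the instant when $\bar x=0$. This takes time $T=2/(m+1)$. Other values of $T$ are obtained by a linear change of time, which affects only the constant in (9). We have
$$\int_0^T\sigma^s\,dt=2\int_0^1z^{-m(s-1)}dz,$$
which is finite exactly when $s<s^*$.

Given $0<\varepsilon\le1/4$, put $z_j=2^j\varepsilon$, and let $k$ be the largest index with $z_k\le1/2$. Set
$$e_0=\varepsilon^{-m},\qquad e_j=(z_j/2)^{-m/\gamma}\quad(1\le j\le k).$$
Let $E=e_0$ where $|\bar x|<z_1$, let $E=e_j$ where $z_j\le|\bar x|<z_{j+1}$ with $1\le j<k$, and let $E=e_k$ where $|\bar x|\ge z_k$. Since $z_k>1/4$, we have $e_k\le8^m$. This is condition (a) of Proposition 5.1.

The speed at position $z$ fits $e_0$ if $\varepsilon^\gamma\le|z|\le4\varepsilon$. For $j\ge1$ it fits $e_j$ if $z_j/2\le|z|\le4z_j$. Thus $X\subset\{|\bar x|<\varepsilon^\gamma\}$. Almost everywhere on this set the speed exceeds $e_0^\gamma$, which fits $e_0$, so $\sigma>V(E)$ almost everywhere on $X$. By (23),
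$$\int_X\sigma^p\,dt\le2\int_0^{\varepsilon^\gamma}z^{-m(p-1)}dz=2\gamma\varepsilon.$$
This proves (b).

The $\varepsilon$-neighborhoods of $\pm z_j$ lie in $\{z_j/2\le|z|\le2z_j\}$. There the speed fits both $e_{j-1}$ and $e_j$, and it is at least $(2z_j)^{-m}$. As the $e_j$ decrease, the sum in (c) is at most
$$2\sum_{j=1}^ke_{j-1}(2z_j)^m\le2\cdot4^m+2\cdot8^m\sum_{j=2}^kz_j^{m(1-1/\gamma)}.$$
This is bounded independently of $\varepsilon$. So Proposition 5.1 applies and gives the example in Theorem 3.4(b).

Since $s^*\to1/(2-p)$ as $q\to\infty$, these examples also prove the last assertion of (c). $\square$

## 6 An Open Problem

By Theorem 3.3, a compact null set in $(0,T)$ is subject to no further restriction as a singular set when (7) fails and no upper bound is prescribed. Under (9) there is a restriction.

Let $q(2-p)>1$ and $1\le s<s^*$. By (3) and (13), the singular set is covered by $O(e^{\gamma-1})$ components of $\{E>e\}$. By (5) and Theorem 3.4, their total length is $O(e^{-s/q})$. Hölder's inequality then shows that the Hausdorff dimension of the singular set is at most
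$$\frac{q(\gamma-1)}{q(\gamma-1)+s^*}<1.$$
We do not know the largest possible dimension. Nor do we know whether it becomes smaller when $L$ is smooth and $\varphi$ is linear apart from an end point term.

## 7 Conclusions

An off-integral term that is Lipschitz in the uniform norm changes the regularity theory of the autonomous problem. For locally bounded superlinear Borel integrands, conservation of energy is replaced by the variation bound (3), and minimizers remain locally Lipschitz off a closed null set. Full Lipschitz regularity holds throughout a class of integrands defined by growth bounds exactly when (6) is satisfied, or (7) if only the lower bound is given. For locally Lipschitz integrands, the same conditions decide whether the Euler and Weierstrass conditions of [1] hold throughout the class without an a priori assumption on the minimizer.

## References

1. Ioffe, A.D.: On generalized Bolza problem and its application to dynamic optimization. J. Optim. Theory Appl. **182**, 285–309 (2019)
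2. Clarke, F.H., Vinter, R.B.: Regularity properties of solutions to the basic problem in the calculus of variations. Trans. Am. Math. Soc. **289**, 73–98 (1985)
3. Ambrosio, L., Ascenzi, O., Buttazzo, G.: Lipschitz regularity for minimizers of integral functionals with highly discontinuous integrands. J. Math. Anal. Appl. **142**, 301–316 (1989)
4. Dal Maso, G., Frankowska, H.: Autonomous integral functionals with discontinuous nonconvex integrands: Lipschitz regularity of minimizers, DuBois-Reymond necessary conditions, and Hamilton–Jacobi equations. Appl. Math. Optim. **48**, 39–66 (2003)
5. Clarke, F.H.: An indirect method in the calculus of variations. Trans. Am. Math. Soc. **336**, 655–673 (1993)
6. Cellina, A.: The classical problem of the calculus of variations in the autonomous case: relaxation and Lipschitzianity of solutions. Trans. Am. Math. Soc. **356**, 415–426 (2004)
7. Bettiol, P., Mariconda, C.: A new variational inequality in the calculus of variations and Lipschitz regularity of minimizers. J. Differ. Equ. **268**, 2332–2367 (2020)
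8. Mariconda, C.: Equi-Lipschitz minimizing trajectories for non coercive, discontinuous, non convex Bolza controlled-linear optimal control problems. Trans. Am. Math. Soc. Ser. B **8**, 899–947 (2021)
9. Ball, J.M., Mizel, V.J.: One-dimensional variational problems whose minimizers do not satisfy the Euler–Lagrange equation. Arch. Ration. Mech. Anal. **90**, 325–388 (1985)
10. Davie, A.M.: Singular minimisers in the calculus of variations in one dimension. Arch. Ration. Mech. Anal. **101**, 161–177 (1988)
11. Gratwick, R., Preiss, D.: A one-dimensional variational problem with continuous Lagrangian and singular minimizer. Arch. Ration. Mech. Anal. **202**, 177–211 (2011)
12. Marcellini, P.: Regularity of minimizers of integrals of the calculus of variations with non standard growth conditions. Arch. Ration. Mech. Anal. **105**, 267–284 (1989)
13. Ioffe, A.D., Tikhomirov, V.M.: Theory of Extremal Problems. North-Holland, Amsterdam (1979)
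14. Castaing, C., Valadier, M.: Convex Analysis and Measurable Multifunctions. Lecture Notes in Mathematics, vol. 580. Springer, Berlin (1977)
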